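\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\SBM}{\mathsf{SBM}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hel}{\operatorname{h}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The price of robustness in the stochastic block model\\ is almost linear}
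\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast community detection degrades under adversarial corruption. For the sparse two-community stochastic block model, anywhere above the Kesten--Stigum threshold, we give a polynomial-time algorithm with the following guarantee. If a $\rho$-fraction of the edges or vertices is corrupted, its mean squared error exceeds the Bayes risk of the uncorrupted model by at most $\rho^{1-o(1)}$. Every estimator loses $\Omega(\rho)$, so the exponent is optimal.

Ding, d'Orsi, Nasser and Steurer (FOCS 2021) proved that weak recovery survives a small constant $\rho$. Hopkins, Hua, Mohanty, Rajaraman and Steurer (2026) proved that the loss in accuracy tends to zero with $\rho$, without a rate.

Our algorithm averages belief propagation over random erasures and extrapolates to erasure rate zero. By an entropy argument, the error that the adversary adds in one round of the erased iteration does not grow with the number of rounds.
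\end{abstract}

\section{Introduction}\label{sec:intro}

The stochastic block model with two communities has a degree parameter $d$ and a bias parameter $\e\in(0,2)$. A sample $(x,G)\sim\SBM_n(d,\e)$ is generated in two steps:
\begin{itemize}
\item the labels $x\in\{\pm1\}^n$ are uniformly random;
\item each pair $\{u,v\}$ becomes an edge of $G$ independently with probability $(1+\frac\e2x_ux_v)\frac dn$.
\end{itemize}
The task is to estimate $x$ from $G$, up to a global sign. We keep $d$ and $\e$ fixed as $n$ grows.

\paragraph{Optimal recovery.}
The quality of an estimate $\hat x$ is usually measured by its overlap $\frac1n|\iprod{\hat x,x}|$ or by its squared error
\[
\err(\hat x,x)=\min_{s=\pm1}\tfrac1n\norm{s\hat x-x}^2 .
\]
Weak recovery, meaning overlap $\Omega(1)$, is possible exactly above the Kesten--Stigum threshold, that is, for $d>4/\e^2$ \cite{Mas14,MNS15,MNS18}. The best accuracy in this range is known too \cite{MNS16,YP24}. Let $m$ be the posterior mean of the root label in the limiting broadcast tree, given the tree and its labels infinitely far from the root (Section~\ref{sec:prelim}). The optimal overlap and the optimal squared error are
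\[
\OPT=\E|m|\qquad\text{and}\qquad \MMSE=1-\E m^2 .
\]

\paragraph{Robustness.}
Ding, d'Orsi, Nasser and Steurer \cite{DdNS21} showed that for every $d>4/\e^2$ there is $\rho>0$ such that weak recovery is possible in polynomial time after an adversary edits a $\rho$-fraction of the edges. Their theorem was extended to corrupted vertices in \cite{DdHS23} and to more communities in \cite{MRW24}.

The strongest guarantee on accuracy so far is due to Hopkins, Hua, Mohanty, Rajaraman and Steurer \cite{HHMRS26}. For every $\xi>0$ they find $\rho>0$ and a nearly linear time algorithm that reaches overlap $\OPT-\xi$ under $\rho n$ edits. Their theorem does not relate $\xi$ to $\rho$. Liu and Moitra \cite{LM22} do obtain an error term linear in $\rho$. However, they need $\e^2d$ to be a large constant, and even for $\rho=0$ their bound matches the Bayes error only in the exponent, as $\e^2d\to\infty$.

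This leaves open how much accuracy a $\rho$-fraction of corruptions costs. Optimal estimates use information from far away in the graph, and almost every vertex can be within distance $O(\log\frac1\rho)$ of a corruption. So it is not clear that the cost should be anywhere near $\rho$.

\subsection{Result}

Let $N_\rho(G)$ be the set of graphs obtained from $G$ by choosing at most $\rho n$ vertices and changing their edges arbitrarily. It contains every graph within $\rho n$ edge edits of $G$.

\begin{theorem}\label{thm:main}
Let $0<\e<2$, $d>4/\e^2$ and $0<\eta<1$. For every small enough $\rho>0$ there is a randomized polynomial-time algorithm with output $\hat x\in[-1,1]^n$ such that, with probability $1-o(1)$ over $(x,G)\sim\SBM_n(d,\e)$ and its coins,
\[
\max_{G^\circ\in N_\rho(G)}\err(\hat x(G^\circ),x)\le\MMSE+\rho^{1-\eta}.
\]
Conversely, an adversary that only deletes $\rho n$ edges can force every estimator, efficient or not, to have expected error at least $\MMSE+\Omega_{d,\e}(\rho)-o(1)$.
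\end{theorem}

The price of robustness is therefore $\rho^{1-o(1)}$ at every fixed point above the threshold. We also get a rate for the overlap, with an exponent that does not depend on $d$ or $\e$.

\begin{corollary}\label{cor:overlap}
In the same setting, rounding $\hat x(G^\circ)$ with fresh coins gives labels in $\{\pm1\}^n$ with expected overlap at least $\OPT-\rho^{1/4-\eta}$.
\end{corollary}

Since $\OPT>0$, this strengthens the guarantees of both \cite{DdNS21} and \cite{HHMRS26} for $0<\e<2$. We do not claim that the exponent $1/4$ is optimal, and we do not match the running time of \cite{HHMRS26}. Our algorithm solves one convex program over $n\times n$ matrices and then takes $O_\rho(n^2)$ steps, with a very large hidden constant.

\subsection{Organization}
Section~\ref{sec:tech} explains the ideas, and Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:meta} develops a robust form of belief propagation that starts from a few seed labels. Section~\ref{sec:sbm} constructs the seeds and proves Theorem~\ref{thm:main}. Section~\ref{sec:trees} proves the two estimates on trees that the analysis needs.

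\section{Techniques}\label{sec:tech}

\paragraph{Belief propagation from a robust initialization.}
The algorithm of \cite{HHMRS26}, like its dense counterpart \cite{IS26}, estimates an eigenvector robustly and then runs $k$ rounds of message passing. An edit reaches about $d^k$ vertices, so the damage is bounded by roughly $\rho d^k$. To come within $\rho$ of the Bayes risk we use $k=C\log\frac1\rho$ rounds, where $C$ is large near the threshold. At that depth the bound says nothing.

\paragraph{The adversary sends few bits.}
The rest of the graph sees the corrupted vertices only through the messages they send. After quantization, these messages can be described by $hn$ bits, where $h=\rho\operatorname{polylog}\frac1\rho$. Conditioned on them, the graph has relative entropy at most $hn$ with respect to the block model.

\emph{Does this make the subtrees below a typical vertex independent?} We show that it does once an $\alpha$-fraction of the vertices is erased at random. By the chain rule, the edges at a typical vertex then have conditional relative entropy at most $h/\alpha$, given the entire remaining graph. So the law of the depth-$(k+1)$ neighborhood is within squared Hellinger distance $O(h/\alpha)$ of a branching step applied to the law at depth $k$, \emph{for every $k$}. This use of the chain rule is in the spirit of Han's inequality \cite{Han78} and of the pinning lemma \cite{Mon08}.

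The argument requires the adversary's messages to be independent of the erasures. For this reason the algorithm never samples the erasures. It computes expectations over them exactly.

\paragraph{Calibration and contraction.}
The errors from different rounds must not be amplified. We prove that belief propagation contracts them when the messages are calibrated, meaning that a message $a$ comes from a label with conditional mean $a$. This makes the uniqueness theorem of Yu and Polyanskiy \cite{YP24} quantitative. Like their proof, it starts from the stringy tree lemma of \cite{EKPS00}. To keep the messages calibrated we pass them through a lookup table in each round. The number of tables does not depend on $n$, so we can try them all. The correlation between two messages that enter the same vertex tells us whether a table is right.

\paragraph{Undoing the erasures.}
Erasures cost $\alpha$ in accuracy, and balancing $\alpha$ against $h/\alpha$ gives only $\sqrt\rho$. We therefore run the procedure at rates $\alpha,2\alpha,\dots,J\alpha$ and extrapolate to rate zero. This is Richardson extrapolation, applied to added noise as in \cite{CS94}. We show that the squared bias drops to $O(\alpha^J)$ for every fixed $J$. Hence $\alpha$ can be an arbitrarily small power of $\rho$.

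\paragraph{Seeds.}
We start the iteration from a small set of held-out edges, in the manner of \cite{MNS16}. As observed in \cite{HHMRS26}, an adversary can correlate a generic weak estimate with the held-out edges. We prevent this by using a strongly convex program, whose solution stays close to the solution for the clean graph.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and parameters}
Put $\theta=\e/2$, so that $d\theta^2>1$. Constants may depend on $d,\e,\eta$ but not on $\rho$, and $\tO$ also hides powers of $\log\frac1\rho$. We fix a small $\rho$ and then let $n\to\infty$. ``With high probability'' means with probability $1-o(1)$. Set
\[
\alpha=\rho^{\eta/10},\quad \gamma=\rho/\alpha^8,\quad J=\lceil 20/\eta\rceil,\quad \Delta=\lceil\log\tfrac1\rho\rceil,\quad q_0=\tfrac14\bigl(1-\tfrac1{d\theta^2}\bigr),\quad c_i=(-1)^{i-1}\tbinom Ji .
\]
Then $\alpha^{J/2}\le\rho$, $\sum_{i=1}^Jc_i=1$, and $\tO(\gamma/\alpha)\le\rho^{1-\eta}$. The depth $R$ is a large constant times $\log\frac1\rho$. Let $\Sigma$ consist of the multiples of $1/\lceil1/\rho\rceil$ in $[-1,1]$, and let $[a]$ be the point of $\Sigma$ nearest to $a$.

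\subsection{Broadcast trees and channels}
The broadcast tree of degree $d'$ is a Galton--Watson tree with $\mathrm{Poisson}(d')$ offspring. Its root has a uniform label $x$, and each child copies the label of its parent with probability $\frac{1+\theta}2$. Let $m_k$ be the conditional mean of $x$ given the tree and the labels at depth $k$. By reverse martingale convergence, $m_k$ has a limit $m$. It is computed from the leaves by the rule
\[
\mathrm{BP}(a_1,\dots,a_j)=\tanh\textstyle\sum_i\operatorname{artanh}(\theta a_i).
\]
This rule is odd, ignores inputs equal to $0$, and is $\frac{\theta}{1-\theta^2}$-Lipschitz in each input. If $\varphi$ assigns a value to each subtree, $\cB\varphi$ denotes $\mathrm{BP}$ of the values of $\varphi$ at the children. Thus $m_{k+1}=\cB m_k$.

\begin{fact}[Local convergence; see \cite{MNS15,BLM18}]\label{fact:local}
Let $\varphi$ be a function of a labeled rooted ball of fixed radius, bounded by a polynomial in the size of the ball. Its average over the vertices of $G$ converges in probability to its expectation on the broadcast tree of degree $d$.
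\end{fact}

In particular, with high probability the vertices of degree above $\Delta$ have total degree at most $\rho n$. Hence
\begin{equation}\label{eq:deg}
\textstyle\sum_{u\in B}\deg_G(u)\le\Delta|B|+\rho n\qquad\text{for all }B\subseteq[n].
\end{equation}

A \emph{channel} is the law $\mu$ of the posterior mean of a uniform sign given some observation. Equivalently, it is a law on $[-1,1]$ with mean zero. We write $\mu(g)=\int g\,d\mu$, and $q(\mu)$ for the second moment. The image of $\mu$ under $a\mapsto\phi a$ is denoted by $\phi\cdot\mu$. We write $\nu\preceq\mu$ if $\nu$ can be obtained by further processing the observation. In that case $\nu(g)\le\mu(g)$ for all convex $g$.

Two conditionally independent observations combine to the channel
\begin{equation}\label{eq:conv}
(\mu*\nu)(g)=\iint(1+ab)\,g(a\oplus b)\,d\mu(a)\,d\nu(b),\qquad a\oplus b=\frac{a+b}{1+ab}.
\end{equation}
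One level of the tree therefore acts as
\begin{equation}\label{eq:Q}
Q_{d'}\mu=e^{-d'}\sum_{j\ge0}\frac{d'^j}{j!}(\theta\cdot\mu)^{*j},
\end{equation}
and this map preserves $\preceq$. Let $\mu_*$ be the law of $m$ at degree $d$. We use two known results, both for channels symmetric under $a\mapsto-a$.

\begin{fact}[Stringy tree lemma \cite{EKPS00}; see {\cite[Theorem 8]{YP24}}]\label{fact:stringy}
For symmetric $\mu$ and $\phi\in[0,1]$, we have $\phi\cdot(\mu^{*j})\preceq(\phi\cdot\mu)^{*j}$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{YP24}}]\label{fact:YP}
If $\mu$ is symmetric and $q(\mu)>0$, then $Q_d^k\mu\to\mu_*$ weakly.
\end{fact}

Let $Z$ be the sum of the posterior means of the children, and write $q=q(\mu)$. Then $\E xZ=d'\theta q$ and $\E Z^2=d'q+(d'\theta q)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:growth}
q(Q_{d'}\mu)\ge\frac{d'\theta^2q}{1+d'\theta^2q}.
\end{equation}
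It follows that $\E m_k^2\ge1-1/(d'\theta^2)\ge3q_0$ for $d'$ close to $d$.

\subsection{Hellinger distance}
For finite measures on a countable set, let $\hel(\tau,\tau')=\norm{\sqrt\tau-\sqrt{\tau'}}_2$. It does not increase under processing. Its square is at most the $\ell_1$ distance and, for probability measures, at most the relative entropy. We write $\norm\cdot_\tau$ for the norm of $L^2(\tau)$.

\begin{fact}\label{fact:hel}
\begin{enumerate}
\item[(a)] $|\norm\varphi_\tau-\norm\varphi_{\tau'}|\le\norm\varphi_\infty\hel(\tau,\tau')$.
\item[(b)] If $\tau,\tau'$ are laws of a sign and an observation, then the posterior means $p,p'$ of the sign satisfy $\norm{p-p'}_\tau\le2\hel(\tau,\tau')$.
\item[(c)] The distance between two Poisson processes is at most the distance between their intensities.
\end{enumerate}
\end{fact}
\begin{proof}
Part (a) is the triangle inequality. For (b), fix an observation $o$ and let $v=(\sqrt{\tau(+,o)},\sqrt{\tau(-,o)})$ have angle $\phi$, so that $p=\cos2\phi$. Define $v'$ and $\phi'$ likewise. Then $\norm v\,|p-p'|\le2\norm v\sin|\phi-\phi'|\le2\norm{v-v'}$. For (c), intensities at distance $r$ give processes at squared distance $2(1-e^{-r^2/2})$.
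\end{proof}

\section{Robust belief propagation meta-algorithm}\label{sec:meta}

In this section the input is a graph $G^\circ$ of maximum degree at most $\Delta$, together with a list of \emph{seed vectors} in $\{0,\pm1\}^n$.

\begin{definition}[Erased belief propagation]\label{def:ebp}
Fix a seed vector $z$, a rate $\alpha'$, and \emph{tables} $f_0,\dots,f_R\colon\Sigma\to\Sigma$. Pick a uniform root in $G^\circ$ and form the tree of nonbacktracking walks from it. Erase each non-root node of this tree independently with probability $\alpha'$. At a node that ends in the vertex $u$, define
\[
\ell_0=f_0(z_u),\qquad \ell_{k+1}=f_{k+1}([\cB\ell_k]),
\]
where $\cB$ uses the surviving children only. We write $\E^\circ$ for the expectation over the root and the erasures.

Let $\pi_k$ be the law of $\ell_k$ at the root. Let $P_k(a,b)$ be the probability that the root has exactly two surviving children and that, in random order, their values of $\ell_k$ are $a$ and $b$. Let $w$ be the probability that a $\mathrm{Poisson}((1-\alpha')d)$ variable equals $2$. The tables are \emph{consistent} if for all $R/2\le k<R$,
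\begin{align}
&\text{signal:}&&\E^\circ\ell_k^2\ge2q_0,\tag{C1}\\
&\text{propagation:}&&\E^\circ(\ell_{k+1}-\cB\ell_k)^2\le\gamma,\tag{C2}\\
&\text{calibration:}&&\hel^2\bigl(P_k,\ (a,b)\mapsto w\,\pi_k(a)\pi_k(b)(1+\theta^2ab)\bigr)\le\gamma.\tag{C3}
\end{align}
\end{definition}

\begin{algorithm}[Extrapolated belief propagation]\label{alg:meta}\mbox{}
\begin{enumerate}
\item For $i=1,\dots,J$, search for a seed vector in the list and tables that are consistent at rate $i\alpha$. If there are none, output $0$. Otherwise set $y^{(i)}_u=\E^\circ[\ell_R\mid\text{root}=u]$.
\item Replace $y^{(i)}$ by $-y^{(i)}$ if $\iprod{y^{(i)},y^{(1)}}<0$.
\item Output $\hat x=\sum_{i=1}^Jc_iy^{(i)}$, with its entries clipped to $[-1,1]$.
\end{enumerate}
\end{algorithm}

The size of the depth-$R$ trees and the number of tables are bounded in terms of $\rho$. So the algorithm takes time $O_\rho(n)$ per seed vector.

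The first theorem says that any consistent tables give a good output. Let $\bar m_u$ be the value of $m_R$ on the labeled ball around $u$ in the clean graph, or $0$ if this ball is not a tree.

\begin{theorem}[Soundness]\label{thm:sound}
With high probability over $(x,G)\sim\SBM_n(d,\e)$, the following holds for every $G^\circ$ within $\tO(\gamma)n$ edge edits of $G$ and every list of seed vectors with supports of size $\tO(\gamma)n$. If all $J$ searches succeed, then for some sign $s$,
\[
\tfrac1n\norm{s\hat x-\bar m}^2\le\tO(\gamma/\alpha)\qquad\text{and}\qquad\tfrac1n\norm{s\hat x-x}^2\le\MMSE+\tO(\gamma/\alpha).
\]
\end{theorem}

The second says that the searches succeed if the errors of the seeds are nearly independent. By \emph{marks} we mean i.i.d.\ variables $U_u$, independent of the labels and the graph, whose law has finite support and does not depend on $n$.

\begin{theorem}[Completeness]\label{thm:complete}
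With high probability over $(x,G_1)\sim\SBM_n((1-\gamma)d,\e)$ and marks $U$, the following holds for every $G^\circ$ within $\tO(\gamma\alpha^2)n$ edge edits of $G_1$. Suppose that $z$ has $O(\gamma n)$ nonzero entries and $|\iprod{x,z}|=\Omega(\gamma n)$. Suppose also that for some function $\zeta$ we have $z_u=\zeta(x_u,U_u)$ for all but $\tO(\gamma\alpha^2)n$ vertices. Then $z$ has consistent tables at each of the rates $\alpha,\dots,J\alpha$.
\end{theorem}

We first state the lemmas behind these theorems. The first two concern trees only and are proved in Section~\ref{sec:trees}.

\begin{lemma}[Contraction]\label{lem:contract}
There is $k_0$ such that for all $d'\le d$ close enough to $d$ and all channels $\nu\preceq\mu$ with $q(\nu)\ge q_0$,
\[
q(Q_{d'}^{k_0}\mu)-q(Q_{d'}^{k_0}\nu)\le\tfrac14\bigl(q(\mu)-q(\nu)\bigr).
\]
Moreover, at degree $d'$ we have $\E(m_k-m)^2=O(e^{-\Omega(k)})$ and $\E m^2\ge q(\mu_*)-O(d-d')$.
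\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
In the broadcast tree of degree $d$, flag each non-root vertex with probability $\lambda$. Let $\kappa\le1/J$, with $\lambda\kappa$ small. Let $m^{(i)}$ be the value of $m$ after each flagged vertex is erased, along with its subtree, with probability $i\kappa$. Then
\[
\E\Bigl(m-\sum_{i=1}^Jc_i\,\E[m^{(i)}\mid\text{tree, labels, flags}]\Bigr)^2=O\bigl((\lambda\kappa)^J\bigr).
\]
\end{lemma}

We take $R$ to be a multiple of $2k_0$, large enough that all terms $e^{-\Omega(R)}$ are at most $\rho^2$. Lemma~\ref{lem:extra} then holds for $m_R$ in place of $m$, with an additional $O(\rho^2)$.

The other three lemmas describe the corrupted computation from within the clean graph.

\begin{definition}[Advice and views]
An \emph{advice distribution} gives each vertex $u$ an independent random multiset $a_u$ of symbols from an alphabet of size $Z$. It is \emph{$\beta$-sparse} if the total number of symbols is always at most $\beta n$. It may depend on $(x,G,U)$.

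Fix $(x,G,U)$ and a rate $\alpha'$. Pick a uniform sign and a uniform root with that label. Sample the advice, and erase every other vertex of $G$ independently with probability $\alpha'$. On the nonbacktracking tree of the surviving graph, define the \emph{views}
\[
\Omega_0(u)=(x_u,U_u,a_u),\qquad\Omega_{k+1}(u)=\bigl(U_u,\ a_u,\ \text{multiset of }\Omega_k(v)\text{ over the children }v\text{ of }u\bigr).
\]
A view $\Omega_k$ shows labels at depth $k$ only. Let $\tau_k$ be the joint law of the label and the view $\Omega_k$ at the root.

Let $d'$ be $1-\alpha'$ times the degree parameter of $G$. The \emph{branching step} $S\tau_k$ is the following law of $(x,\Omega_{k+1})$. The root has a uniform label $x$, a fresh mark and empty advice. The labels and views of its children form a Poisson process of intensity $d'(1+\theta xx')\tau_k(x',\Omega)$.
\end{definition}

The law of this root is within $o(1)$ of uniform. We absorb such differences into our error terms.

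\begin{lemma}[Approximate branching]\label{lem:branch}
Fix $\alpha',\beta\in(0,1)$ and $Z$. With high probability over $(x,G,U)$, every $\beta$-sparse advice distribution satisfies
\[
\hel^2(\tau_{k+1},S\tau_k)\le C\beta\log(2Z/\beta)/\alpha'\qquad\text{for all }k<R,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[Simulation]\label{lem:sim}
Fix a run of Definition~\ref{def:ebp}. Let $B$ contain all vertices whose neighbors in $G$ and $G^\circ$ differ. Suppose that outside $B$ all seeds but $N$ are given by a function $\zeta(x_u,U_u)$, and that $|B|+\sum_{u\in B}\deg_G(u)+N\le\beta n$. Then there are a $\beta$-sparse advice distribution with $\log Z=\tO(1)$, and functions $\ell_k$ of $\Omega_k$, with the following property. For all but $\beta n+o(n)$ roots, $\ell_k$ at the root and $\ell_{k-1}$ at its children have the same joint law as in Definition~\ref{def:ebp}.
\end{lemma}

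\begin{lemma}[Tracking]\label{lem:track}
Let $d'$ be as in Lemma~\ref{lem:contract}, let $\omega\ge\rho$, and put $p_k=\E_{\tau_k}[x\mid\Omega_k]$. Let $\varphi_k$ be functions of $\Omega_k$ with values in $[-1,1]$. Suppose that for $R/2\le k<R$:
\begin{enumerate}
\item[(i)] $\hel(\tau_{k+1},S\tau_k)=O(\sqrt\omega)$ and $\norm{\varphi_{k+1}-\cB\varphi_k}_{\tau_{k+1}}=O(\sqrt\omega)$;
\item[(ii)] the posterior mean $g_k$ of $x$ given some function of $\Omega_k$ satisfies $\norm{g_k}_{\tau_k}^2\ge q_0$ and $\min_\pm\norm{\varphi_k\pm g_k}_{\tau_k}=O(\sqrt\omega)$.
\end{enumerate}
Then $\min_\pm\norm{\varphi_R\pm p_R}_{\tau_R}=O(\sqrt\omega)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Fix $i$ and consider the run at rate $i\alpha$. By \eqref{eq:deg}, Lemma~\ref{lem:sim} applies with $\zeta=0$ and $\beta=\tO(\gamma)$. Lemma~\ref{lem:branch} gives $\hel^2(\tau_{k+1},S\tau_k)\le\omega$ for some $\omega=\tO(\gamma/\alpha)$. Conditions (C1)--(C3) carry over to the laws $\tau_k$ up to $O(\omega)$.

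\emph{Calibration.} Let $\pi$ be the law of $\ell_k$ under $\tau_k$, and let $g(a)=\E[x\mid\ell_k=a]$. Under $S\tau_k$, the probability of two children with values $a,b$ is
\begin{equation}\label{eq:two}
w\,\pi(a)\pi(b)\bigl(1+\theta^2g(a)g(b)\bigr).
\end{equation}
Comparing with (C3), we get $\norm{\ell\otimes\ell-g\otimes g}=O(\sqrt\omega)$ in $L^2(\pi\otimes\pi)$, where $\ell(a)=a$. In any Hilbert space,
\[
\norm{\ell\otimes\ell-g\otimes g}^2\ge\tfrac12\norm{\ell-g}^2\norm{\ell+g}^2\ge\tfrac12\norm\ell^2\min_\pm\norm{\ell\pm g}^2 .
\]
Together with (C1), this gives hypothesis (ii) of Lemma~\ref{lem:track} for $\varphi_k=\ell_k$. Condition (C2) gives (i).

\emph{Distance to $\bar m$.} Let $m_k$ now denote belief propagation on the surviving tree, started from the true labels at depth $k$. It is a function of $\Omega_k$. By Fact~\ref{fact:local}, it is within $o(1)$ of the posterior mean given that tree and those labels. So Lemma~\ref{lem:track} applies to $m_k$ as well, and since $\E p_Rm_R=\E xm_R>0$,
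\begin{equation}\label{eq:pm}
\norm{p_R-m_R}_{\tau_R}=O(\sqrt\omega).
\end{equation}
Hence there is a sign $s_i$ for which $e:=s_i\ell_R-m_R$ has $\E e^2=O(\omega)$.

Let $\bar m^{(i)}_u$ be the average of $m_R$ at the root $u$ over erasures of rate $i\alpha$. By Jensen's inequality, the vector $e^{(i)}=s_iy^{(i)}-\bar m^{(i)}$ satisfies $\norm{e^{(i)}}^2=O(\omega n)$. By Lemma~\ref{lem:contract}, $\norm{\bar m^{(i)}-\bar m}^2=O(\alpha n)$, while $\norm{\bar m}^2\ge q_0n$. So step 2 aligns the signs correctly. Lemma~\ref{lem:extra} with $\lambda=1$ and $\kappa=\alpha$, together with Fact~\ref{fact:local}, shows that before clipping
\begin{equation}\label{eq:decomp}
\Bigl\lVert s\hat x-\bar m-\sum_ic_ie^{(i)}\Bigr\rVert=O(\rho\sqrt n),\qquad s=s_1.
\end{equation}
Clipping moves $s\hat x$ closer to both $\bar m$ and $x$. This proves the first claim.

\emph{Distance to $x$.} We have $\frac1n\norm{x-\bar m}^2\le\MMSE+o(1)$. By \eqref{eq:decomp}, it remains to show that $|\iprod{x-\bar m,e^{(i)}}|=O(\omega n)$. (Cauchy--Schwarz gives only $O(\sqrt\omega\,n)$.) Up to $O(\beta)$, the normalized inner product is $\E[(x-\bar m)e]$, where we average over the root, the advice and the erasures.

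Restore each erased vertex with probability $1-j/J$, and let $m_R^{(j)}$ be the resulting value of $m_R$. Lemma~\ref{lem:extra} with $\lambda=i\alpha$ and $\kappa=1/J$ gives
\[
\E[(x-\bar m)e]=\sum_{j=1}^Jc_j\,\E[(x-m_R^{(j)})e]+O(\rho).
\]
Fix $j$ and generate the two sets of erasures in the opposite order. First erase at rate $i\alpha j/J$, and then let independent marks $U_u\in\{0,1\}$ indicate the further erasures. Apply Lemma~\ref{lem:branch} with the lower rate, these marks, and the same advice distribution. For all but an $o(1)$ fraction of the choices of $U$, \eqref{eq:pm} holds for the new views, where it reads $\norm{p_R-m_R^{(j)}}=O(\sqrt\omega)$. Since $e$ is a function of the new view $\Omega_R$,
\[
\bigl|\E[(x-m_R^{(j)})e\mid U]\bigr|=\bigl|\E[(p_R-m_R^{(j)})e\mid U]\bigr|\le O(\sqrt\omega)\,\E[e^2\mid U]^{1/2}.
\]
Averaging over $U$ gives $O(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
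Let $B$ consist of the vertices at which $G_1$ and $G^\circ$ differ or $z_u\ne\zeta(x_u,U_u)$. For any tables, Lemmas~\ref{lem:branch} and~\ref{lem:sim} apply to $G_1$ with $\beta=\tO(\gamma\alpha^2)$. The resulting squared Hellinger error is $\omega=\tO(\gamma\alpha)$, which is much smaller than $\gamma$.

Write $b_0=z_u$ and $b_{k+1}=[\cB\ell_k]$ for the inputs to the tables. Define the tables one after the other by $f_k(b)=\bigl[\E^\circ[x\mid b_k=b]\bigr]$. Then $g=\E^\circ[x\mid\ell_k]$ satisfies $|g-\ell_k|\le\rho$.

Consider the joint law of the root label and the children's values of $\ell_k$. By the two lemmas and Fact~\ref{fact:hel}(c), it is within Hellinger distance $O(\sqrt\omega)$ of an ideal law, in which these values form a Poisson process of intensity $d'(1+\theta xg(a))\pi_k(a)$. Now (C3) follows from \eqref{eq:two}, because the factor $1-\gamma$ in $d'$ changes $w$ by only $O(\gamma)$.

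Under the ideal law, $\cB g$ is the posterior mean of $x$ given the children's values. The variable $b_{k+1}$ is a function of these values and is within $O(\rho)$ of $\cB g$ in $L^2$. Hence so is $\E[x\mid b_{k+1}]=\E[\cB g\mid b_{k+1}]$. By Fact~\ref{fact:hel}(a,b),
\[
\norm{\ell_{k+1}-\cB g}=O(\sqrt\omega)
\]
under either law. This gives (C2). Combined with \eqref{eq:growth} and the choice of $q_0$, it also gives
\[
\norm{\ell_{k+1}}\ge(1+\Omega(1))\min\bigl\{\norm{\ell_k},\sqrt{3q_0}\bigr\}-O(\sqrt\omega).
\]
At the start, $\norm{\ell_0}\ge|\E^\circ xz|/(\E^\circ z^2)^{1/2}-\rho=\Omega(\sqrt\gamma)$, which is much larger than $\sqrt\omega$. So $\norm{\ell_k}^2$ reaches $3q_0$ within $O(\log\frac1\rho)\le R/2$ rounds and never falls below it again. This gives (C1).
\end{proof}

\subsection{Approximate branching}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Suppose that for some $k$ the bound fails with probability $\Omega(1)$ along a subsequence of $n$. For each outcome $Y=(x,G,U)$ on which it fails, choose a violating advice distribution.

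The views form a countable set, and the laws $\tau_k,\tau_{k+1}$ are tight. Indeed, the sizes of balls in $G$ are uniformly integrable, and at most $n/M$ vertices carry $M$ or more symbols. So the failure event contains an event $\mathcal E$ of probability $\Omega(1)$ on which $\tau_k$ and $\tau_{k+1}$ lie in fixed Hellinger balls, of a radius as small as we like. Condition on $\mathcal E$. Hellinger balls are convex, and $S$ is Lipschitz by Fact~\ref{fact:hel}(c). It therefore suffices to bound the distance between the averages $\E\tau_{k+1}$ and $\E S\tau_k$.

The sampled advice $a$ takes at most $\binom{nZ+\lfloor\beta n\rfloor}{\lfloor\beta n\rfloor}\le e^{hn}$ values, where $h=\beta\log(2eZ/\beta)$. For $W\subseteq[n]$, let $Y_W$ consist of the labels, the marks and the induced subgraph on $W$. Let $F(W)$ be the relative entropy of the law of $Y_W$ given $(a,\mathcal E)$ with respect to its unconditional law, averaged over $a$. Conditioning on an event of probability $p$ costs at most $\log\frac1p$. Hence $0\le F(W)\le hn+O(1)$.

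For $u\notin W$, define the \emph{star} of $u$ to be its label, its mark and its edges to $W$. By the chain rule, $F(W+u)-F(W)$ is the conditional relative entropy of the star given $Y_W$. The reference law of the star depends only on the labels in $W$.

This increment is nondecreasing in $W$. To pass from a larger set to $W$, first forget the extra edges of the star, which decreases relative entropy by data processing. Then forget the extra conditioning, which decreases it by convexity.

Let $W_t$ contain each vertex independently with probability $t$. The function $\E F(W_t)$ has derivative $\sum_u\E[F(W_t+u)-F(W_t-u)]$, which is nondecreasing in $t$. Integrating over $[1-\alpha',1]$ gives
\begin{equation}\label{eq:star}
\frac1n\sum_u\E\bigl[F(W_{1-\alpha'}+u)-F(W_{1-\alpha'}-u)\bigr]\le\frac h{\alpha'}+o(1).
\end{equation}

Now take a uniform vertex $u$ and $W=W_{1-\alpha'}-u$. The label and the view of $u$ in $Y_{W+u}$ have law $\E\tau_{k+1}$, up to $o(1)$. By \eqref{eq:star}, resampling the star of $u$ from its reference law moves this law by at most $h/\alpha'+o(1)$ in squared Hellinger distance.

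After resampling, $u$ has a fresh label and mark, and its advice is empty except with probability $\beta$. Its neighbors are asymptotically a Poisson sample of vertices, weighted by $1+\theta x_ux_v$. With high probability their balls of radius $k$ in $G$ are disjoint and avoid $u$. Given $Y$, the erasures and the advice are independent across vertices, so the views of these neighbors are independent. The resampled law is therefore within total variation $\beta+o(1)$ of $\E S\tau_k$. We conclude that $\hel^2(\E\tau_{k+1},\E S\tau_k)=O(h/\alpha')$, which is a contradiction for large $C$.
\end{proof}

\subsection{Simulation and tracking}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Give every vertex of $B$ the symbol ``mute''. Give each of the $N$ exceptional vertices a symbol that records its seed. For every edge $uv$ of $G$ with $u\in B$ and $v\notin B$, take an independent copy of the erased tree of Definition~\ref{def:ebp} rooted at $v$. Give $v$ a symbol that lists the values $\ell_0,\dots,\ell_R$ at the child $u$ in this copy, or zeros if that child is erased. The advice is $\beta$-sparse, and $Z\le|\Sigma|^{R+1}+4$.

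On views, set $\ell_k=0$ at mute vertices. At other vertices use the recursion of Definition~\ref{def:ebp}, with the $k$-th entries of the vertex's lists as extra inputs to $\mathrm{BP}$ in round $k+1$.

Consider a root with empty advice whose ball of radius $R$ in $G$ is a tree. The two trees agree until a branch first meets $B$. In Definition~\ref{def:ebp}, the branches beyond these points are independent of each other and of the rest, and the advice reproduces their laws. So the two computations have the same law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
By Fact~\ref{fact:hel}(c), $\hel(\tau_{k+j},S^j\tau_k)=O(\sqrt\omega)$ for $j\le k_0$. By Fact~\ref{fact:hel}(a), we may thus switch between the norms of these two laws at a cost of $O(\sqrt\omega)$. The Lipschitz bound for $\mathrm{BP}$ and the second moment of a Poisson sum give $\norm{\cB\varphi-\cB\varphi'}_{S\tau}=O(\norm{\varphi-\varphi'}_\tau)$. By induction on $j$ and the oddness of $\mathrm{BP}$,
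\[
\min_\pm\norm{\varphi_{k+k_0}\pm\cB^{k_0}g_k}=O(\sqrt\omega).
\]
Under $S^{k_0}\tau_k$, the posterior mean given the whole view is $\cB^{k_0}p_k$. By Fact~\ref{fact:hel}(b), it is within $O(\sqrt\omega)$ of $p_{k+k_0}$. Under the same law, $\cB^{k_0}g_k$ is the posterior mean given a function of the view. For nested observations, the squared distance between the posterior means is the difference of their second moments. Lemma~\ref{lem:contract} therefore gives
\[
\norm{\cB^{k_0}p_k-\cB^{k_0}g_k}_{S^{k_0}\tau_k}\le\tfrac12\norm{p_k-g_k}_{\tau_k}.
\]
So $D_k=\min_\pm\norm{\varphi_k\pm p_k}_{\tau_k}$ satisfies $D_{k+k_0}\le\frac12D_k+O(\sqrt\omega)$. Iterating from $D_{R/2}\le2$ proves the lemma.
\end{proof}

\section{Robust recovery at the optimal rate}\label{sec:sbm}

Fix $t$ with $1/(d\theta)<t<1/\sqrt d$. For a graph with adjacency matrix $A$ and degree matrix $D$, the Bethe Hessian \cite{SKZ14} is $H=I-tA+t^2(D-I)$. Put
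\[
b_\one=(1-t^2)(td-1),\qquad b_x=(1-t^2)(td\theta-1),\qquad M=H+\tfrac{b_\one}n\one\one^{\mathsf T}.
\]
Both coefficients are positive. Matrices of this kind were used for robust recovery in \cite{MRW24,HHMRS26}. The next lemma is a variant of their spectral results, and we prove it in Section~\ref{sec:spec}.

\begin{lemma}\label{lem:spec}
There is $c_0>0$ such that with high probability $M(G)+\frac{b_x}nxx^{\mathsf T}\succeq-o(1)I$, and some $y\in[-1,1]^n$ satisfies $\iprod{y,M(G)y}\le-c_0n$.
\end{lemma}

We add a Frobenius penalty, as in \cite{HS17}, and consider the program
\begin{equation}\label{eq:sdp}
\text{minimize }\ \Phi_G(X)=\tfrac1n\iprod{M(G),X}+\tfrac{c_0}{2n^2}\norm X_F^2\quad\text{subject to}\quad X\succeq0,\ \ X_{uu}\le1\text{ for all }u.
\end{equation}

\begin{algorithm}[Robust recovery]\label{alg:main}\mbox{}
\begin{enumerate}
\item While some vertex of $G^\circ$ has degree above $\Delta$, delete all edges at this vertex and at $\Delta+1$ of its neighbors.
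\item Hold out each pair of vertices with probability $\gamma$ and orient it at random. Let $G_1^\circ$ consist of the edges that are not held out.
\item Solve \eqref{eq:sdp} for $G_1^\circ$ up to additive error $1/n$, obtaining $X^\circ$.
\item Draw independent uniform thresholds $V_u\in[-1,1]$. For each $j\in[n]$, define a seed vector $z^{(j)}$ as follows. If $u$ is the tail of exactly one held-out edge $u\to v$, set $z_u^{(j)}=\operatorname{sign}(X^\circ_{vj}-V_u)$. Otherwise set $z_u^{(j)}=0$.
\item Run Algorithm~\ref{alg:meta} on $G_1^\circ$ and $z^{(1)},\dots,z^{(n)}$.
\end{enumerate}
\end{algorithm}

\subsection{Applying the meta-algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Pruning.} Step 1 reduces vertex corruptions to edge corruptions, as does a similar step in \cite{DdHS23}. Each iteration isolates $\Delta+2$ new vertices. At least one of them is corrupted or has degree above $\Delta$ in $G$, so there are at most $2\rho n$ iterations. By \eqref{eq:deg}, the pruned graph lacks $\tO(\rho)n$ edges of $G$. It has at most $\Delta\rho n$ other edges.

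With high probability $O(\gamma n)$ edges of $G$ are held out. Theorem~\ref{thm:sound} thus applies, and it remains to show that the searches succeed.

\emph{Stability.} Let $G_1$ be $G$ without the held-out pairs, so that $(x,G_1)\sim\SBM_n((1-\gamma)d,\e)$. Let $X$ be the minimizer of $\Phi_{G_1}$. An edge edit changes the objective by at most $4/n$ on the feasible set. By strong convexity,
\[
\norm{X-X^\circ}_F^2=\tO(\rho)n^2 .
\]
Comparison with $yy^{\mathsf T}$ gives $\Phi_G(X)\le-c_0/2+O(\gamma)$. Lemma~\ref{lem:spec} then implies $\iprod{X,xx^{\mathsf T}}=\Omega(n^2)$. The entries of $X$ lie in $[-1,1]$. So for every $G^\circ$ there are $\Omega(n)$ \emph{good} columns $j$, meaning that
\[
|\iprod{X_j,x}|=\Omega(n)\qquad\text{and}\qquad\norm{X_j-X_j^\circ}^2=\tO(\rho)n .
\]
We show that for each fixed $j$, with high probability, $z^{(j)}$ has consistent tables at all rates for every $G^\circ$ for which $j$ is good. By Markov's inequality only $o(n)$ columns fail to have this property, and the theorem follows.

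\emph{Clean seeds.} Let $\bar z$ be the seed vector that step 4 would produce from $G$ and $X_j$. Condition on $(x,G_1)$. Up to $O(1)$ expected discrepancies, the held-out edges of $G$ can be coupled with independent Poisson counts of mean $\frac{\gamma d}{2n}(1+\theta x_ux_v)$ on the ordered pairs $(u,v)$. In the Poisson version the $\bar z_u$ are independent, and the law of $\bar z_u$ depends on $u$ only through $x_u$. The law of large numbers gives
\[
\tfrac1n\iprod{x,\bar z}=\tfrac{\gamma d}2e^{-\gamma d/2}\,\theta\cdot\tfrac1n\iprod{x,X_j}+o(1),
\]
which has absolute value $\Omega(\gamma)$ if $j$ is good. Generate each $\bar z_u$ from an independent uniform variable by the quantile transform, and round that variable to a grid of $\lceil1/\rho\rceil$ points. This yields marks $U$, independent of $(x,G_1)$, and a function $\zeta$ with $\bar z_u=\zeta(x_u,U_u)$ for all but $O(\rho n)$ vertices.

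\emph{Corrupted seeds.} Suppose $z^{(j)}_u\ne\bar z_u$, and $u$ is not one of the $\tO(\rho)n$ vertices whose edges were changed. Then $u$ has a held-out edge $u\to v$ with either $|V_u-X_{vj}|\le\alpha^2$ or $|X_{vj}-X_{vj}^\circ|>\alpha^2$. The first case occurs $O(\gamma\alpha^2n)$ times with high probability.

If $j$ is good, the second case involves $\tO(\rho/\alpha^4)n$ heads $v$. The squares of the held-out in-degrees in $G$ sum to $O(\gamma n)$. By Cauchy--Schwarz, the second case occurs at most $\tO(\sqrt{\gamma\rho}/\alpha^2)n=\tO(\gamma\alpha^2)n$ times. All hypotheses of Theorem~\ref{thm:complete} now hold for $G_1^\circ$ and $z^{(j)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overlap}]
Let $\psi(a)$ be $a/\rho^{1/4}$ clipped to $[-1,1]$, and give $u$ a random sign with mean $\psi(\hat x_u)$. By Fact~\ref{fact:local},
\[
\tfrac1n\iprod{x,\psi(\bar m)}\to\E m_R\psi(m_R)\ge\E|m_R|-\rho^{1/4}\ge\OPT-\rho^{1/4}.
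\]
By Theorem~\ref{thm:sound}, replacing $\bar m$ with $s\hat x$ costs at most $\rho^{(1-\eta)/2}/\rho^{1/4}$.
\end{proof}

\subsection{The spectral estimate}\label{sec:spec}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
By \cite[Theorem 4]{BLM18}, with high probability all but two eigenvalues of the nonbacktracking matrix have modulus at most $\sqrt d+o(1)$. By the Ihara--Bass formula, $\det H$ then has at most two zeros, counted with multiplicity, as its parameter runs from $0$ to $t$. At $0$ we have $H=I$, and the dimension of the kernel at a zero is at most the order of that zero. So $H$ has at most two negative eigenvalues. This argument is from \cite{FM17,MRW24}.

Let $A^{(k)}$ count nonbacktracking walks of length $k$, with $A^{(-1)}=0$. We have $A^2=A^{(2)}+D$ and $AA^{(k)}=A^{(k+1)}+(D-I)A^{(k-1)}$ for $k\ge2$. For $(v,\lambda)\in\{(\one,d),(x,d\theta)\}$ and $L\ge3$, put
\[
\delta_k=A^{(k)}v-\lambda A^{(k-1)}v,\qquad y_v=\sum_{k=0}^Lt^k\delta_k .
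\]
The recurrences give
\[
Hy_v=-b_vv-t^{L+1}\delta_{L+1}+t^{L+2}(D-I)\delta_L .
\]
On the broadcast tree, the root entries of $\delta_k$ for $k\ge1$ are martingale differences. Their conditional variance is $d$ times the size of generation $k-1$. By Fact~\ref{fact:local} and $dt^2<1$, we get
\[
\norm{y_v}^2=O(n),\qquad \tfrac1n\iprod{y_v,v'}\to\mathbf 1_{\{v=v'\}},\qquad\norm{Hy_v+b_vv}^2=O\bigl((dt^2)^Ln\bigr),
\]
with constants independent of $L$.

Let $Y$ have columns $y_\one$ and $y_x$. For large $L$, the matrix $\frac1nY^{\mathsf T}HY$ is close to $-\operatorname{diag}(b_\one,b_x)$, so it is negative definite. Since $H$ has at most two negative eigenvalues, it is positive semidefinite on the $H$-orthogonal complement of these columns. Equivalently,
\[
H\succeq HY(Y^{\mathsf T}HY)^{-1}Y^{\mathsf T}H .
\]
As $L$ grows, the right side approaches $-\frac1n(b_\one\one\one^{\mathsf T}+b_xxx^{\mathsf T})$ in operator norm. This proves the first claim.

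For the second claim, fix a large $L$ and let $y'$ be $y_x$ with its entries clipped to $[-K,K]$. By Fact~\ref{fact:local} and dominated convergence, $\iprod{y',Hy'}\le-b_xn/2$ for a large constant $K$. By the symmetry between the two labels, $\iprod{\one,y'}=o(n)$. Take $y=y'/K$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
The adversary deletes each edge with probability $\rho/d$. With high probability this stays within its budget, and it produces a sample of $\SBM_n(d-\rho,\e)$.

The value of $\MMSE$ at degree $d-\rho$ is larger by $\Omega(\rho)$. To see this, delete edges at the root of the tree only, which can only leave more information, and let $m'$ be the new posterior mean. With probability $\rho e^{-d}$ the root has one child and loses it. Hence
\[
\E m^2-\E m'^2=\E(m-m')^2\ge\rho e^{-d}\theta^2\,\E m^2 .
\]

It remains to check that no estimator beats $\MMSE$ in an uncorrupted model. The argument is that of \cite{MNS16}, with a step added for the sign in $\err$. Fix $k$ and $N$. Pick $N$ random vertices, and reveal the graph and all labels at distance at least $k$ from these vertices. With high probability their balls are disjoint trees and $\sum_ux_u=o(n)$. The non-edges then contribute a factor to the likelihood that is constant up to $1+o(1)$. So, up to $o(1)$, the $N$ labels are conditionally independent, with means given by $m_k$.

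Now reveal the optimal sign as well. It is a single bit, so its mutual informations with the $N$ labels sum to at most $\log2+o(1)$. By Pinsker's inequality, it lowers their average squared error by $O(1/N)$. Thus $\E\err\ge1-\E m_k^2-O(1/N)-o(1)$. Let $k$ and $N$ tend to infinity.
\end{proof}

\section{Bounds for belief propagation on trees}\label{sec:trees}

\subsection{Preliminary discussion}
For $r\in[-1,1]$, let $w_r(a)=1+\theta ar$ and $F_r(a)=(\theta a+r)/w_r(a)$. For a channel $\nu$, define two positive operators on functions on $[-1,1]$:
\[
L_\nu g=d'\,\E_{r\sim\nu}[w_r\cdot g\circ F_r],\qquad K_\nu g=d'\,\E_{r\sim\nu}[w_r\,(F_r')^2\cdot g\circ F_r].
\]
Differentiating twice shows that $(L_\nu g)''=K_\nu g''$. Write $Q=Q_{d'}$. By \eqref{eq:conv} and \eqref{eq:Q}, along a differentiable path of channels $\mu_s$,
\begin{equation}\label{eq:deriv}
\tfrac{d}{ds}(Q\mu_s)(g)=\dot\mu_s(L_{Q\mu_s}g).
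\end{equation}

A product of $k$ operators $L$ has the form $g\mapsto d'^k\,\E[W\cdot g\circ F]$, and the matching product of operators $K$ is $g\mapsto d'^k\,\E[W(F')^2\cdot g\circ F]$. Here $F=F_{r_k}\circ\dots\circ F_{r_1}$, and $W(a)$ is the product of the weights along the orbit of $a$. The vector $(W(a),W(a)F(a))$ is the image of $(1,\theta a)$ under a product of matrices $\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$ and $\operatorname{diag}(1,\theta)$. All of these preserve the cone $\{(u,v):|v|\le u\}$. So for some $|\xi|\le1$,
\begin{equation}\label{eq:distort}
W(a)=W(0)(1+\theta\xi a),\qquad F'(a)=F'(0)(1+\theta\xi a)^{-2}.
\end{equation}
Since $\theta<1$, both functions vary by a bounded factor on $[-1,1]$, however large $k$ is.

\subsection{Contraction}

\begin{lemma}\label{lem:AT}
At degree $d$, we have $\norm{K_{\mu_*}^k1}_\infty=O(e^{-\Omega(k)})$.
\end{lemma}
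\begin{proof}
Write $L=L_{\mu_*}$ and $K=K_{\mu_*}$. For smooth $g$, let
\[
D(g)=\tfrac d{d\phi}(\phi\cdot\mu_*)(g)\big|_{\phi=1}=\E\,mg'(m),
\]
which is nonnegative if $g$ is convex. Let $N(g)=D(g)-D(Lg)$. By \eqref{eq:Q} and $Q\mu_*=\mu_*$, this is the $\mathrm{Poisson}(d)$ average over $j$ of
\[
N_j(g)=\frac d{d\phi}\Bigl[\bigl(\phi\cdot(\theta\cdot\mu_*)^{*j}\bigr)(g)-(\phi\theta\cdot\mu_*)^{*j}(g)\Bigr]_{\phi=1}.
\]
For convex $g$, the bracket is nonpositive for $\phi<1$ by Fact~\ref{fact:stringy}, and it vanishes at $\phi=1$. So $N_j(g)\ge0$.

The inequality is strict for $g_0(a)=a^2$ and $j=2$. Indeed, symmetric channels supported on $\pm\sqrt u$ and $\pm\sqrt v$ combine to a channel with second moment $(u+v-2uv)/(1-uv)$. Taking $u,v$ to be independent copies of $\theta^2m^2$ and differentiating, we find
\[
N_2(g_0)=\E\,\frac{4uv(1-u)(1-v)}{(1-uv)^2}>0 .
\]

Let $g_k=L^kg_0$ and $\lambda_k=\min K^k1$. Since $g_k''=2K^k1$, the function $g_k-\lambda_kg_0$ is convex. Therefore
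\[
N(g_0)\sum_k\lambda_k\le\sum_kN(g_k)=\sum_k\bigl(D(g_k)-D(g_{k+1})\bigr)\le D(g_0).
\]
Hence $\lambda_k\to0$. By \eqref{eq:distort}, $\norm{K^k1}_\infty=O(\lambda_k)\to0$. These norms are submultiplicative, so they decay exponentially.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $\Lambda_k(\mu)=\norm{K_{Q\mu}\cdots K_{Q^k\mu}1}_\infty$. This quantity is continuous in $d'$ and in $\mu$, for the weak topology. It also satisfies $\Lambda_{k+l}(\mu)\le\Lambda_k(\mu)\Lambda_l(Q^k\mu)$.

First let $d'=d$ and $q(\mu)\ge q_0$. A random sign whose mean is the posterior mean is a binary symmetric observation of $x$ with correlation $q(\mu)$. So $\mu$ lies, in the order $\preceq$, between the symmetric channels on $\pm q_0$ and on $\pm1$. Every smooth function is a difference of convex functions. Fact~\ref{fact:YP} therefore shows that $Q^k\mu\to\mu_*$ uniformly over such $\mu$.

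By Lemma~\ref{lem:AT}, there is $l$ with $\Lambda_l\le\frac12$ in a neighborhood of $\mu_*$. Thus $\Lambda_k\to0$ uniformly on the compact set $\{q\ge q_0\}$. Choose $k_0$ with $\Lambda_{k_0}\le\frac18$ there. By continuity, $\Lambda_{k_0}\le\frac14$ on this set for all $d'$ close to $d$.

Let $\mu_s=(1-s)\nu+s\mu$. By \eqref{eq:deriv}, $\frac d{ds}q(Q^{k_0}\mu_s)=(\mu-\nu)(g)$ for a function $g$ with $g''\le2\Lambda_{k_0}(\mu_s)\le\frac12$. As $a^2/4-g(a)$ is convex and $\nu\preceq\mu$, the derivative is at most $\frac14(q(\mu)-q(\nu))$. Integrating over $s$ proves the first claim.

Applying the first claim to the laws of $m_k$ and $m$ gives the second. For the third, let $\nu\preceq\mu_*$ be the law of $m$ at degree $d'$. Trees of depth $k_0$ with degrees $d$ and $d'$ can be coupled to agree except with probability $O(d-d')$. Hence
\[
q(\mu_*)-q(\nu)\le q(Q_d^{k_0}\mu_*)-q(Q_d^{k_0}\nu)+O(d-d')\le\tfrac14\bigl(q(\mu_*)-q(\nu)\bigr)+O(d-d').\qedhere
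\]
\end{proof}

\subsection{Extrapolation}

Consider two erased copies of the same broadcast tree of degree $d$. Each non-root vertex is independently erased in the first copy only, in the second only, or in both, with probabilities $p=(p_1,p_2,p_3)$. Let $m',m''$ be the values of $m$ in the two copies, and let $|p|=p_1+p_2+p_3$.

\begin{lemma}\label{lem:expand}
There is a polynomial $P$ of degree less than $J$ such that $\E m'm''=P(p)+O(|p|^J)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Expand the square, using two sets of erasures that are independent given the flags. The result is $\sum_{i,j=0}^J(-1)^{i+j}\binom Ji\binom Jj\,\E m'm''$, where the term $(i,j)$ has
\[
p=\lambda\bigl(i\kappa(1-j\kappa),\ (1-i\kappa)j\kappa,\ ij\kappa^2\bigr).
\]
As a function of $i$, $P(p)$ is a polynomial of degree less than $J$. Its $J$-th finite difference vanishes, and only the remainder $O((\lambda\kappa)^J)$ is left.
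\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Let $\pi_p$ be the law of $(m,m',m'')$ on $[-1,1]^3$, with coordinates $a=(a_0,a_1,a_2)$. The law $\pi_0$ is supported on the diagonal. Put $\sigma=\pi_p-\pi_0$.

Say that a family of linear functionals on smooth functions on a cube is $O_j$ if its value at $g$ is $O(|p|^j\norm g_{C^r})$ for some $r$. Say that it has an \emph{expansion of order $j$} if it equals a polynomial in $p$ with $O_0$ coefficients, plus $O_j$. We show that $\sigma$ has an expansion of every order. Testing against $g=a_1a_2$ then proves the lemma.

\emph{The recursion.} Extend \eqref{eq:conv} to triples by applying $\oplus$ to each coordinate and using the weight $1+a_0b_0$. Let $A_p$ act on measures by multiplying $a$ by $\theta$ and then setting $a_1$, $a_2$, or both to zero with probabilities $p_1,p_2,p_3$. Given the root label $x$, the triple has law $(1+xa_0)\pi_p$. So, as in \eqref{eq:Q},
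\[
\pi_p=e^{-d}\sum_j\frac{d^j}{j!}(A_p\pi_p)^{*j}=\sum_j\frac{d^j}{j!}\,\pi_0*\chi^{*j},\qquad\chi=A_p\pi_p-A_0\pi_0 .
\]
The part of the right side that is linear in $\sigma$ and free of $p$ is $g\mapsto\sigma(\cL g)$, where
\[
(\cL g)(a)=d\,\E_{r\sim\mu_*}\bigl[w_r(a_0)\,g\bigl(F_r(a_0),F_r(a_1),F_r(a_2)\bigr)\bigr].
\]
Thus $\sigma(g)=\sigma(\cL g)+T(g)$, with
\begin{equation}\label{eq:T}
T=d\,\pi_0*\bigl((A_p-A_0)\pi_p\bigr)+\sum_{j\ge2}\frac{d^j}{j!}\,\pi_0*\chi^{*j}.
\end{equation}

\emph{Inverting the linear part.} For smooth $g$, define
\[
\tilde g(a)=g(a)-g(a_0,a_0,a_0)-\sum_{i=1,2}(a_i-a_0)\,(\partial_ig)(a_i,a_i,a_i).
\]
The law of $m$ does not depend on $p$. Moreover $\E[m\mid m']=m'$ and $\E[m\mid m'']=m''$. Hence $\sigma(g)=\sigma(\tilde g)$. The function $\tilde g$ and its gradient vanish on the diagonal, and $\norm{\tilde g}_{C^r}=O(\norm g_{C^{r+1}})$. Lemma~\ref{lem:contract} gives $\E(m-m')^2+\E(m-m'')^2=O(|p|)$, so $\sigma$ is $O_1$.

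Next, $\cL^k\tilde g(a)=d^k\,\E[W(a_0)\,\tilde g(F(a_0),F(a_1),F(a_2))]$. Put $c=F'(0)$. By \eqref{eq:distort}, each derivative of $F$ is $O(c)$, and $c=O(1)$ because $F$ maps $[-1,1]$ into itself. The argument of $\tilde g$ is within $O(c)$ of the diagonal, where $\tilde g=O(c^2)$ and $\nabla\tilde g=O(c)$. By the chain rule, the composition has $C^r$ norm $O(c^2\norm{\tilde g}_{C^r})$ for every fixed $r\ge2$. Since $d^k\,\E[W(0)c^2]=(K_{\mu_*}^k1)(0)$, Lemma~\ref{lem:AT} gives
\[
\norm{\cL^k\tilde g}_{C^r}=O\bigl(e^{-\Omega(k)}\norm g_{C^{r+1}}\bigr).
\]
Consequently $\sigma(g)=\sum_{k\ge0}T(\cL^k\tilde g)$, and an expansion of $T$ yields an expansion of $\sigma$ of the same order.

\emph{Induction.} Suppose $\sigma$ has an expansion of order $j\ge1$. Then $\chi$ has one too, and $\chi$ is $O_1$ and supported on $[-\theta,\theta]^3$. The map $\oplus$ is smooth on $[-1,1]\times[-\theta,\theta]$. So convolving an $O_i$ family with an $O_l$ family on the smaller cube gives an $O_{i+l}$ family.

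The first term of \eqref{eq:T} has an expansion of order $j+1$, because $A_p-A_0$ is linear in $p$. So does each term that contains between $2$ and $j$ factors $\chi$. The remaining terms sum to a measure of bounded total variation convolved with $j+1$ factors $\chi$, which is $O_{j+1}$. Hence $T$, and with it $\sigma$, has an expansion of order $j+1$.
\end{proof}

\end{document}
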